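\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sQ}{\mathsf{Q}}

\title{\bf Estimating a Hidden Drift Factor in the Double Heston Model:\\
Exact Recovery at the Boundary and a Random Rate Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

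\begin{document}
\maketitle

\begin{abstract}
In the central tendency form of the double Heston model, a hidden square-root factor drives the drift of the variance and enters neither the diffusion coefficient of the variance nor that of the price. We determine what prices on a bounded time interval reveal about the loadings of this factor, assuming that it has independent noise and satisfies its own Feller condition. If the variance stays positive, the loadings cannot be estimated consistently. If the variance reaches zero, the price path determines them, and determines the hidden drift at every zero. On this event we construct an estimator from $n$ equally spaced prices, using no knowledge of the other parameters, with error at most $n^{-\alpha_*^2/(2+2\alpha_*)+o(1)}$ in probability. Here $1-\alpha_*$ is the smallest Feller ratio attained on the zero set, so the exponent is itself random. On average over any segment of parameter values, no estimator has a better exponent, even if the variance is sampled along with the price.
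\end{abstract}

\section{Introduction}

We study the three-dimensional affine diffusion $(Y,V,X)$ that solves
\begin{equation}\label{model}
\begin{cases}
\mathrm{d}Y_t=(a_1-b_1Y_t)\dd t+\sqrt{Y_t}\dd B^1_t,\\[1mm]
\mathrm{d}V_t=(\mu_t-b_2V_t)\dd t+\sigma\sqrt{V_t}\dd B^2_t,\qquad \mu_t=a+\gamma Y_t,\\[1mm]
\mathrm{d}X_t=(m-\kappa_1\mu_t-\kappa_2V_t-\theta X_t)\dd t+\sqrt{V_t}\,(\rho\dd B^2_t+\bar\rho\dd W_t).
\end{cases}
\end{equation}
The Brownian motions $B^1,B^2,W$ are independent. Throughout the paper, $a_1\ge1/2$, $\sigma>0$, $|\rho|<1$, $\bar\rho=\sqrt{1-\rho^2}$ and $b_1,b_2,m,\kappa_1,\kappa_2,\theta\in\R$. The initial values are deterministic, with $Y_0,V_0>0$. Thus $Y$ never vanishes. The process $X$ is a log-price, $V$ is its variance, and $Y$ is a hidden factor that moves the level to which $V$ reverts. The parameter of interest is
\[
\vartheta=(a,\gamma)\in\Theta:=[0,\infty)\times(0,\infty).
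\]
It governs the volatility of the hidden drift, since $\mathrm{d}[\mu]_t=\gamma(\mu_t-a)\dd t$. We observe $X$ on $[0,1]$, either continuously or at the times $i/n$. Any other fixed horizon reduces to this one by scaling.

Two-factor extensions of the Heston model \cite{Heston} come in two forms. In the first, the variance is a sum of two factors \cite{CHJ}. In the second, one factor is the moving mean of the other. The second form is \eqref{model} with $a=\theta=0$. It appears in Duffie, Pan and Singleton \cite{DPS}, is called double Heston by Gatheral \cite{Gatheral}, and is a standard basis for models of variance swaps \cite{ELW,AKM}, where the hidden factor is inferred from derivative prices.

Ben Alaya, Dahbi and Fathallah \cite{BDF} combine the two forms in one coupled model. System \eqref{model} is its limiting case $\sigma_{21}=0$, with $(a,\gamma)=(a_2,-b_{21})$, after normalizing the scales and writing the price drift in terms of $\mu$. They prove asymptotic normality of drift estimators when all components are observed continuously, the horizon tends to infinity and $a>\sigma^2/2$. They leave discrete observations and non-ergodic regimes open, and their last condition excludes the standard value $a=0$. Drift estimation from prices alone has also been studied over long horizons \cite{Gloter,WYH}.

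On a bounded interval, one can estimate only what is invariant under equivalent changes of measure; see the discussion in \cite{CT}. The volatility of the variance is such a quantity. Its optimal rate is $n^{-1/4}$ in the settings of Hoffmann \cite{Hoffmann} and Vetter \cite{Vetter}, and Liu \cite{Liu} has recently determined the effect of jumps. By Girsanov's theorem, a factor that enters only the drift appears to be out of reach. That argument fails when $V$ reaches zero. For an observed square-root process with constant coefficients, the resulting singularity is classical; see Overbeck \cite{Overbeck}. In \eqref{model} the Feller ratio is a hidden diffusion, and when $a=0$ no choice of the other parameters keeps $V$ away from zero. Put
\begin{equation}\label{defs}
\nu_t=\frac{2\mu_t}{\sigma^2},\qquad \Z=\{t\in[0,1]:V_t=0\},\qquad
\alpha_*=\max_{t\in\Z}\,(1-\nu_t),\qquad r(\alpha)=\frac{\alpha^2}{2(1+\alpha)},
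\end{equation}
with $\alpha_*=0$ if $\Z=\emptyset$.

The paper makes three contributions. First, we show that the price path determines $\mu_t$ at every $t\in\Z$, whereas $\vartheta$ cannot be estimated consistently on $\{\Z=\emptyset\}$. We also show that the law of $\alpha_*$ has support $[0,1-2a/\sigma^2]$ when $a<\sigma^2/2$ (Theorem \ref{thm:class}).

Second, we construct an estimator from the prices $(X_{i/n})_{i\le n}$ alone such that, in probability,
\[
|\hat\vartheta_n-\vartheta|\le n^{-r(\alpha_*)+o(1)}\qquad\text{on }\{\Z\neq\emptyset\}.
\]
It requires neither $\alpha_*$ nor any parameter of the model (Theorem \ref{thm:upper}).

Third, we prove that the exponent $r(\alpha_*)$ cannot be improved, on average over any segment of $\Theta$. This holds even if the other parameters are known and $V$ is sampled too (Theorem \ref{thm:lower}). Hence the optimal \emph{exponent}, and not only the asymptotic variance, depends on the realized path. For $a=0$ its support is the whole interval $[0,1/4]$. We do not determine the factor $n^{o(1)}$.

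The exponent has a simple explanation. Near a time where $\nu=1-\alpha$, the zero set has dimension $\alpha$. A window of length $h$ that meets it contains about $(nh)^\alpha$ observations with $V$ of order $1/n$, and each of these measures $\mu$ with an error of order one. The error of their average matches the variation $h^{1/2}$ of $\mu$ when $h=n^{-\alpha/(1+\alpha)}$. There are $h^{-\alpha}$ such windows, which gives the rate $h^{\alpha/2}=n^{-r(\alpha)}$. The difficulty is that the informative times are unobserved and are selected by the very process that we want to measure.

Several ingredients come from earlier work. Conditioning on $Y$, so that $V$ becomes a squared Bessel process of time-dependent dimension, is used in the ergodicity proof of \cite{BDF}. We remove measurement noise by lagged products, in the spirit of Zhou \cite{Zhou}. The balance between signal and noise is that of Gloter and Jacod \cite{GJ}. The lower bound uses a coupling with a feedback drift, a device from ergodic theory \cite{Hairer,KS}; a mean-reverting hidden perturbation also appears in \cite{Liu}. We know of no earlier rate result for a hidden drift factor seen through the boundary.

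Section 2 collects preliminary facts and Section 3 treats continuous observation. Section 4 studies the estimator and Section 5 proves the lower bound. The appendix contains a Hellinger estimate for squared Bessel processes.

\section{Preliminaries}

We write $\Delta=1/n$, $t_i=i\Delta$ and $L=\lceil\log n\rceil$. Let $(\F_t)$ be the Brownian filtration and $\G_t=\F_t\vee\sigma(B^1_s;\,s\ge0)$. The pair $(B^2,W)$ remains a Brownian motion for $(\G_t)$, and the whole path of $\mu$ is $\G_0$-measurable. The martingale part of $X$ is denoted by $M$. The letter $C$ stands for a finite constant that does not depend on $n$. The Hellinger distance is normalized by $H^2(P,Q)=1-\int\sqrt{\mathrm{d}P\,\mathrm{d}Q}$.

The change of units $V\mapsto4V/\sigma^2$, $X\mapsto2X/\sigma$ leaves $\nu$ and $\Z$ unchanged and multiplies $\vartheta$ by a constant. So all proofs take $\sigma=2$, and then $\mu=2\nu$. Changing $b_2$ or $\kappa_2$ gives an equivalent law on $[0,1]$, because the Girsanov kernels are multiples of $\sqrt V$ and the solutions do not explode. Hence we may take $b_2=0$ when proving statements that hold almost surely, with positive probability, or with probability tending to one. We do so unless stated otherwise. Given $\G_0$, we then have
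\begin{equation}\label{besq}
\mathrm{d}V_t=2\nu_t\dd t+2\sqrt{V_t}\dd B^2_t,\qquad
\mathrm{d}M_t=\sqrt{V_t}\,(\rho\dd B^2_t+\bar\rho\dd W_t)
\end{equation}
with a deterministic function $\nu$. We use the following standard facts; see \cite[Chapters IX and XI]{RY} and \cite{PY,Bertoin}.

\begin{enumerate}[label=(F\arabic*)]
\item \emph{Comparison and additivity.} For fixed $B^2$, the solution $V$ increases with $\nu$ and $V_0$. The sum of independent solutions $(V',M')$ and $(V'',M'')$ with coefficients $\nu'$ and $\nu''$ has the law of the solution with coefficient $\nu'+\nu''$, started from $V_0'+V_0''$.
\item For $s<t$ and $x>0$,
\[
\E(e^{-V_t/x}\mid\G_s)=\exp\Big(-\frac{V_s}{x+2(t-s)}-\int_s^t\frac{2\nu_u\dd u}{x+2(t-u)}\Big).
\]
In particular, by (F1), solutions started from $v$ and from $0$ can be coupled so that they differ after time $u$ with probability at most $v/(2u)$.
\item If $\nu$ is constant and $V_0=v$, then $\E\exp(-\frac{k^2}{2}\int_0^tV_s\dd s)=(\cosh kt)^{-\nu}\exp(-\frac{vk}{2}\tanh kt)$.
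\item If $\nu\equiv1-\alpha\in(0,1)$ and $V_0=0$, the zero set is the closed range of an $\alpha$-stable subordinator. Its inverse $\Lambda$, the local time, is positive at positive times, self-similar of index $\alpha$, and locally H\"older of every order below $\alpha$. The first zero after a time $u>0$ has a density, and tends to $0$ as $u\downarrow0$.
\end{enumerate}
The paths of $\mu$ are H\"older of every order below $1/2$. Their level sets are all Lebesgue null, by the occupation times formula.

\begin{lemma}\label{lem:small}
For $s<t\le1$ and $x>0$,
\begin{equation}\label{small}
e^{-1}\Pp(V_t\le x\mid\G_s)\le\E(e^{-V_t/x}\mid\G_s)\le
C\Big(1+\frac{2(t-s)}x\Big)^{-\nu_t}\exp\Big(-\frac{V_s}{x+2(t-s)}\Big),
\end{equation}
where $C$ depends only on a H\"older exponent and seminorm of $\nu$. Moreover, for $\alpha\in(0,1)$ and any sequence $x_n\in[\Delta,1]$,
\begin{equation}\label{occ}
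\sum_{i=0}^n\frac{\Delta}{V_{t_i}+x_n}=O_{\Pp}(x_n^{-\alpha})\qquad\text{on }\{\alpha_*<\alpha\}.
\end{equation}
\end{lemma}

\begin{proof}
Inserting $\nu_u\ge\nu_t-C(t-u)^\beta$ in (F2) gives \eqref{small}. If $\nu_t\ge1-\alpha$, it follows that
\[
\E\Big(\frac1{V_t+x}\Bigm|\G_0\Big)\le C\int_0^\infty e^{-xy}(yt)^{\alpha-1}\dd y\le Ct^{\alpha-1}x^{-\alpha}.
\]
This bounds the terms of \eqref{occ} with $i\ge1$ and $\nu_{t_i}\ge1-\alpha$. On $\{\alpha_*<\alpha\}$, the compact set $\{t:\nu_t\le1-\alpha\}$ does not meet $\Z$. So $V$ is bounded below on it, and the other terms have a bounded sum.
\end{proof}

Letting $x\downarrow0$ in \eqref{small} shows that, almost surely, $V$ is positive at all rational times.

\section{Classification result}

A continuous record of $X$ determines $V=\mathrm{d}[X]/\mathrm{d}t$, and hence $\Z$ and $\sigma$. What it says about the hidden factor depends on whether $\Z$ is empty.

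\begin{theorem}\label{thm:class}
Consider the model \eqref{model}.
\begin{enumerate}[label=\arabic*)]
\item Almost surely, every $t\in\Z$ satisfies $\nu_t<1$ and
\begin{equation}\label{recover}
\nu_t=\lim_{I\downarrow t}\ \limsup_{k\to\infty}\
\frac{\int_IV_s(V_s+2^{-k})^{-2}\dd s}{\int_I(V_s+2^{-k})^{-1}\dd s},
\end{equation}
where $I$ ranges over intervals with rational endpoints that contain $t$. In particular, $X$ determines $\mu$ on $\Z$, and $\{\alpha_*>0\}=\{\Z\ne\emptyset\}$ almost surely.
\item If the other parameters are fixed, the laws of $X$ for all $\vartheta\in\Theta$ are equivalent on $\{\Z=\emptyset\}$.
\item If $a\ge\sigma^2/2$, then $\Z=\emptyset$ almost surely. If $a<\sigma^2/2$, the law of $\alpha_*$ has support $[0,1-2a/\sigma^2]$ and an atom at $0$.
\item Suppose that $a<\sigma^2/2$ and $b_1,b_2>0$, and define $\alpha_*(T)$ as in \eqref{defs} with $[0,T]$ in place of $[0,1]$. Then $\alpha_*(T)\to1-2a/\sigma^2$ almost surely as $T\to\infty$.
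\end{enumerate}
\end{theorem}

\begin{proof}
1) Condition on $\G_0$. If $V$ vanishes in $[t_{i-1},t_i]$, the strong Markov property and Markov's inequality give $V_{t_i}\le4\Delta\max\nu$ with conditional probability at least $1/2$. By \eqref{small}, this interval therefore contains a zero with probability at most $C(nt_i)^{-\nu_{t_i}}$. So the probability of a zero in $[\eta,1]\cap\{\nu\ge1\}$ is at most
\[
C_\eta\,\Delta\sum_i n^{1-\nu_{t_i}}\,\mathbf 1\{\max\nolimits_{[t_{i-1},t_i]}\nu\ge1\}.
\]
This is the integral of a step function that is uniformly bounded, by H\"older continuity, and tends to zero wherever $\nu_t\ne1$. Dominated convergence shows that $\nu<1$ on $\Z$.

Now fix $I=[q,q']$ and put $x=c\,2^{-k}$, where $c$ accounts for the change of units. Let
\[
A_k(t)=\int_q^t\frac{\mathrm{d}s}{V_s+x},\qquad N_k(t)=\int_q^t\frac{2\sqrt{V_s}}{V_s+x}\dd B^2_s .
\]
We have $[N_k]\le4A_k$. The exponential martingale inequality and the Borel--Cantelli lemma show that, for each $\varepsilon>0$, almost surely $|N_k|\le\varepsilon A_k+\sqrt k$ on $I$ for all large $k$. By It\^o's formula,
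\[
\log\frac{V_t+x}{V_q+x}=2\int_q^t\frac{\nu_s\dd s}{V_s+x}-2\int_q^t\frac{V_s\dd s}{(V_s+x)^2}+N_k(t).
\]
If $I$ contains a zero, evaluating there gives $\liminf_k A_k(q')/k>0$. At $t=q'$ the left side stays bounded. After division by $A_k(q')$, we see that all limit points of the ratio in \eqref{recover} lie in $[\min_I\nu,\max_I\nu]$. There are countably many intervals $I$ and $\nu$ is continuous, so \eqref{recover} follows.

2) Until $(Y,V)$ leaves $[1/k,k]^2$, the Girsanov kernel between two values of $\vartheta$ is bounded. The event $\{\Z=\emptyset\}$ is the union over $k$ of the events that this exit has not occurred by time $1$.

3) If $a\ge\sigma^2/2$, then $\nu>1$, and 1) applies. Otherwise, take $2a/\sigma^2<u<u'<1$. With positive probability, $\nu\in(u,u')$ on $[1/2,1]$. Given such a path, $V$ stays positive on $[0,1/2]$ with positive probability, by comparison with $\nu\equiv0$. It then reaches zero before time $1$ with positive probability, by comparison with $\nu\equiv u'$. On this event $1-\alpha_*\in(u,u')$. Comparison with $\nu\equiv0$ also gives the atom at $0$. Finally, $\alpha_*\le1-2a/\sigma^2$ because $\mu\ge a$.

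4) Here we keep the original $b_2$. The mean of $Y_t+V_t$ is bounded, so $\liminf_k(Y_k+V_k)<\infty$ almost surely by Fatou's lemma. Fix $\eta,R>0$. Starting from $(Y,V)=(R,R)$, the event that $Y<\eta$ on $[1/2,1]$ and $V$ vanishes in $[1/2,1]$ has positive probability, as in 3). By comparison, the probability is at least as large from any point of $[0,R]^2$. By the conditional Borel--Cantelli lemma, $V$ almost surely has a zero at which $Y<\eta$.
\end{proof}

We shall need the following local description of $\Z$. Fix $\alpha'\in(0,1)$. Call an interval $I=[q,q']\subset[0,1]$ with rational endpoints \emph{$\alpha'$-good} if $V$ vanishes in $(q,q')$ and $\nu\le1-\alpha'$ on $I$. Let $\tau$ be the first zero after $q$. Let $V^+$ solve \eqref{besq} with $\nu\equiv1-\alpha'$ and $V^+_\tau=0$. If $I$ is good, then $V\le V^+$ on $[\tau,q']$, so every zero of $V^+$ in this interval belongs to $\Z$.

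\begin{lemma}\label{lem:two}
Almost surely on $\{\alpha_*>\alpha'\}$, there are two $\alpha'$-good intervals $I_1,I_2$ with $\mu(I_1)\cap\mu(I_2)=\emptyset$.
\end{lemma}

\begin{proof}
By continuity there is a good interval. Given $\G_\tau$, the first zero of $V^+$ after $\tau+u$ has a density. The level set $\{\mu=\mu_\tau\}$ is Lebesgue null, so almost surely $\mu\ne\mu_\tau$ at that zero. For small rational $u$, the zero lies in $(q,q')$. Take small intervals around it and around $\tau$.
\end{proof}

\section{Estimation from discrete prices}

The estimator first locates the times at which $V$ is of order $\Delta$. It measures $\mu$ at these times, and then regresses the squared variation of the measurements on their level.

Fix a compactly supported Lipschitz function $\varphi:[0,\infty)\to[0,1]$ that equals $1$ near $0$. Put $d_i=X_{t_{i+2}}-2X_{t_{i+1}}+X_{t_i}$. Divide $[0,1]$ into \emph{cells} $[s_j,s_{j+1}]$, where $s_j=j\ell$ and $\ell=(2L+3)\Delta$. For the cell that starts at $s_j=t_i$, define
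\begin{equation}\label{wz}
w_j=\varphi\Big(\frac{\max_{0\le k<L}|d_{i+2k}|}{\Delta L^3}\Big),\qquad
\zeta_j=\frac{d_{i+2L+1}^2-d_{i+2L}^2}{2\Delta^2}.
\end{equation}
The weight $w_j$ uses the first $2L$ returns of the cell, and the measurement $\zeta_j$ uses the last three. Set
\[
\hat\alpha_n=\frac{\log(1\vee\sum_jw_j)}{\log n},
\]
and let $h$ be the largest number of the form $2^k\ell$ that does not exceed $n^{-\hat\alpha_n/(1+\hat\alpha_n)}$. For large $n$ we have $h\ge\ell$.

Next divide $[0,1]$ into \emph{blocks} $[t,t+8h]$, $t=0,8h,16h,\dots$; incomplete cells and blocks are discarded. Each block has four \emph{windows} $J_p=[t+(2p-1)h,t+2ph]$, $p=1,\dots,4$, each preceded by a gap of length $h$. Summing over cells $i,j,k,l$ in $J_1,J_2,J_3,J_4$ respectively, and writing $w_{ijkl}=w_iw_jw_kw_l$, put
\[
\sA_t=\sum w_{ijkl}(\zeta_l-\zeta_i)(\zeta_k-\zeta_j),\qquad
\sB_t=\sum w_{ijkl}\,\zeta_i\,(s_k-s_j),\qquad
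\sC_t=\sum w_{ijkl}(s_k-s_j).
\]
We expect $\sA_t$ to be close to $\gamma(\sB_t-a\sC_t)$ on average. Accordingly, let $(\hat\gamma_n,\hat c_n)$ be a measurable minimizer of the piecewise linear convex function
\[
\Gamma_n(x,y)=\max_{u\le1}\Big|\sum_{t\le u}(\sA_t-x\sB_t+y\sC_t)\Big|.
\]
The estimator is $\hat\vartheta_n=(\hat c_n/\hat\gamma_n,\hat\gamma_n)$, with an arbitrary value if $\hat\gamma_n=0$.

\begin{theorem}\label{thm:upper}
In the model \eqref{model}, for every value of the parameters, $\hat\alpha_n\to\alpha_*$ in probability. Moreover, for every $\varepsilon>0$,
\[
\Pp\big(\Z\ne\emptyset,\ |\hat\vartheta_n-\vartheta|>n^{-r(\alpha_*)+\varepsilon}\big)\longrightarrow0.
\]
In particular, the laws of $(X_t)_{t\le1}$ for distinct values of $\vartheta$ are mutually singular on $\{\Z\ne\emptyset\}$.
\end{theorem}

The proof occupies the rest of this section. Fix a small $\delta>0$ and let $\beta=1/2-\delta$. We write $u\preceq v$ if $u\le Cn^{c\delta}v$, where $c$ is an absolute constant and $C$ does not depend on $n$, the cell or the block. This notation absorbs powers of $L$. In statements that hold with probability tending to one, it also absorbs finite random constants.

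We stop $Y$ when it leaves $[1/R,R]$ or when its $\beta$-H\"older seminorm reaches $R$, and we define $V$ and $X$ from the stopped process. Nothing changes on the event $\Omega_R$ that no stopping occurs, and $\Pp(\Omega_R)\to1$ as $R\to\infty$. Now $\mu$ is an It\^o process with bounded coefficients. It is bounded above and away from zero, and its $\beta$-H\"older seminorm is bounded. The constant in \eqref{small} is therefore deterministic.

\subsection{Measurements of the hidden factor}

Let $\tilde d_i$ and $\tilde\zeta_j$ be defined as $d_i$ and $\zeta_j$, with $M$ in place of $X$. With $\psi(x)=1\wedge(2-x)^+$, put
\[
\tilde w_j=\psi\Big(\frac{V_{s_j}}{\Delta L^8}\Big)\,
\varphi\Big(\frac{\max_{k<L}|\tilde d_{i+2k}|}{\Delta L^3}\Big),\qquad
\chi_j=\mathbf 1\{V_{s_j}\le2\Delta L^8\}.
\]
Thus $0\le\tilde w_j\le\chi_j$. Finally, with $u=s_j+2L\Delta$, let
\[
\bar\mu_j=\frac1{2\Delta^2}\int_u^{u+2\Delta}\!\!\int_s^{s+\Delta}\mu_y\dd y\dd s,\qquad e_j=\tilde\zeta_j-\bar\mu_j .
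\]
The number $\bar\mu_j$ is a weighted average of $\mu$ over cell $j$.

\begin{lemma}\label{lem:cell}
\begin{enumerate}[label=\arabic*)]
\item We have $\E(\tilde w_je_j\mid\G_{s_j})=0$. For every $q\ge1$,
\[
\E\big(\chi_j(|e_j|+V_{s_{j+1}}/\Delta)^q\mid\G_{s_j}\big)\le C_qL^{8q}\chi_j.
\]
\item With probability tending to one, for all $j$,
\[
|w_j-\tilde w_j|+|w_j\zeta_j-\tilde w_j\tilde\zeta_j|\preceq\Delta^{1/2}\chi_j,
\]
and $w_j=1$ whenever $V$ vanishes in cell $j-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) The weight $\tilde w_j$ is $\G_u$-measurable. By the It\^o isometry,
\[
2\Delta^2\,\E(\tilde\zeta_j\mid\G_u)=\int_u^{u+2\Delta}\E(V_{s+\Delta}-V_s\mid\G_u)\dd s=2\Delta^2\bar\mu_j .
\]
Suppose that $V_{s_j}=v\Delta$. By scaling and the Burkholder--Davis--Gundy inequality, the supremum of $V/\Delta$ over the cell and each $\tilde d^{\,2}/\Delta^2$ in the cell have conditional $L^q$ norm at most $C_q(v+L)$. This proves the moment bound.

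2) The drift of $X$ is $\beta$-H\"older, so $\max_i|d_i-\tilde d_i|=O(\Delta^{1+\beta})$ almost surely.

Suppose that $v>L^8$. By the exponential martingale inequality, $V$ leaves $(v\Delta/2,2v\Delta)$ during the cell with probability at most $2e^{-v/(CL)}$. Given $(B^1,B^2)$, the $L$ variables $\tilde d_{i+2k}$ are independent and Gaussian. If $V$ does not leave this range, their variances are at least $\bar\rho^2v\Delta^2$. For any fixed $C_0$, they are then all smaller than $C_0\Delta L^3$ in modulus with probability at most $(C/L)^L$. Both probabilities are $o(1/n)$. Hence, with probability tending to one, $w_j=\tilde w_j=0$ in all such cells.

In the remaining cells the factor $\psi$ equals $1$. By the moment bound, $|\tilde d|\preceq\Delta$ in all of them, with probability tending to one. The stated inequality follows because $\varphi$ is Lipschitz.

Finally, apply the exponential inequality from the first zero in cell $j-1$. Except with probability $Ce^{-L^2/C}$, the process $V$ stays below $\Delta L^3$ for two cells. Until it reaches this level, each $\tilde d$ has bracket at most $2\Delta^2L^3$. For fixed $c_0>0$, it therefore exceeds $c_0\Delta L^3$ with probability at most $2e^{-L^3/C}$. A union bound gives the last assertion.
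\end{proof}

\subsection{Bias and variance of the blocks}

Fix $\alpha\in(0,1)$, take $\delta$ small compared with $\alpha$, and put $K=n^{\alpha/(1+\alpha)}$. We call a deterministic $h=2^k\ell$ \emph{admissible} if $1/(2K)\le h\le n^\delta/K$. There are $O(L)$ admissible values, and they satisfy
\begin{equation}\label{scales}
(h/\Delta)^\alpha\preceq K,\qquad h^\beta\preceq K^{-1/2},\qquad
\Delta^{1/2}\le K^{-1},\qquad \Delta/h\le2K^{-1}.
\end{equation}
The block starting at $t$ is \emph{active} if $V_t\le hn^\delta$ and $\nu_t\ge1-\alpha$. This event belongs to $\F_t$. Define $\tilde\sA_t$ as $\sA_t$, using $(\tilde w,\tilde\zeta)$, and let
\[
\sQ_t=\sum\tilde w_{ijkl}\big([\mu]_{s_k}-[\mu]_{s_j}\big).
\]

\begin{proposition}\label{prop:block}
For admissible $h$, on the event that the block is active,
\[
\E\big((\tilde\sA_t-\sQ_t)^2\mid\F_t\big)\preceq K^6,\qquad
\big|\E(\tilde\sA_t-\sQ_t\mid\F_t)\big|\preceq K^{5/2}.
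\]
\end{proposition}

\begin{proof}
\textbf{Step 1: moments.} On the block we have $\nu\ge1-\alpha-Ch^\beta$, and $h^\beta\log n\to0$. So \eqref{small} gives $\E(\chi_j\mid\G_{s_i})\preceq(j-i)^{\alpha-1}$ for cells $i<j$. From any cell, the conditional mean of the remaining sum of the $\chi_j$ in a window is therefore $\preceq K$. Expanding the $q$th power of the sum and conditioning successively, we find that its $L^q$ norm is $\preceq K$ for every integer $q$. Here norms are conditional on $\G_t$.

Put $\tilde N_p=\sum_{J_p}\tilde w_j$ and $\tilde S_p=\sum_{J_p}\tilde w_j(\tilde\zeta_j-\mu_t)$. The sum $\tilde S_p$ consists of the martingale $\sum\tilde w_je_j$ and a term bounded by $Ch^\beta\tilde N_p$. By Lemma \ref{lem:cell} and Rosenthal's inequality for martingales,
\begin{equation}\label{moments}
\|\tilde N_p\|_q\le\Big\|\sum_{J_p}\chi_j\Big\|_q\preceq K,\qquad\|\tilde S_p\|_q\preceq K^{1/2}.
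\end{equation}
The first assertion follows, because
\begin{equation}\label{factor}
\tilde\sA_t=(\tilde S_4\tilde N_1-\tilde S_1\tilde N_4)(\tilde S_3\tilde N_2-\tilde S_2\tilde N_3),\qquad
0\le\sQ_t\le Ch\,\tilde N_1\tilde N_2\tilde N_3\tilde N_4 .
\end{equation}

For the second assertion, put $\pi=(\Delta/h)^{1-\alpha}$. By \eqref{small},
\begin{equation}\label{pi}
\E(\chi_j\mid\G_s)\preceq\pi\qquad\text{if }s\le s_j-h/2,
\end{equation}
whatever the value of $V_s$. There are at most $(h/\Delta)^4$ quadruples, and $\pi h/\Delta\preceq K$. It is therefore enough to bound the conditional mean of the contribution of each quadruple by $\pi^4K^{-3/2}$. We fix one and expand the product using $\tilde\zeta=\bar\mu+e$.

\textbf{Step 2: terms containing measurement errors.} Work conditionally on the hidden path. Consider a product of four factors, one for each cell of the quadruple, each of the form $\tilde w$ or $\tilde we$. We integrate them out from the last to the first.

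Let $j$ be one of the four cells. Suppose that the conditional mean of the later factors, given $V$ at time $s_{j+1}+h/2$, is bounded in modulus by a constant $G$. Let $g(v)$ be their conditional mean given $V_{s_{j+1}}=v$. By the coupling in (F2),
\[
|g|\le G,\qquad|g(v)-g(0)|\le2Gv/h.
\]
Hence $|\E(\tilde w_jg(V_{s_{j+1}})\mid\G_{s_j})|\le G\chi_j$. Since $\tilde w_je_j$ is centered, Lemma \ref{lem:cell} also gives
\[
\big|\E\big(\tilde w_je_j\,g(V_{s_{j+1}})\mid\G_{s_j}\big)\big|
=\big|\E\big(\tilde w_je_j\,(g(V_{s_{j+1}})-g(0))\mid\G_{s_j}\big)\big|\preceq G\chi_j\,\Delta/h.
\]
The gap before the window allows us to apply \eqref{pi} and continue the induction. Thus each cell contributes a factor $\pi$, and each error $e$ contributes a further factor $\Delta/h$.

A term with two errors is therefore $\preceq\pi^4(\Delta/h)^2$. A term with one error has a $\G_0$-measurable coefficient bounded by $Ch^\beta$, so it is $\preceq\pi^4h^\beta\Delta/h$. By \eqref{scales}, both are $\preceq\pi^4K^{-3/2}$.

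\textbf{Step 3: the selection effect.} The remaining term is $\tilde w_{ijkl}\,\Xi$, where
\[
\Xi=(\bar\mu_l-\bar\mu_i)(\bar\mu_k-\bar\mu_j)-\big([\mu]_{s_k}-[\mu]_{s_j}\big)
\]
is $\G_0$-measurable and $|\Xi|\preceq K^{-1}$. Replacing each $\bar\mu$ by the value of $\mu$ at the start of its cell changes $\Xi$ by $O(\ell^\beta h^\beta)$. The drift of $\mu$ contributes $O(h^{3/2})$ to the mean. The martingale part contributes nothing, because $[s_j,s_k]\subset[s_i,s_l]$. So $|\E(\Xi\mid\F_t)|\preceq K^{-3/2}$. It now suffices to find an $\F_t$-measurable $P_t$ with
\begin{equation}\label{selection}
0\le P_t\preceq\pi^4,\qquad|\E(\tilde w_{ijkl}\mid\G_t)-P_t|\preceq\pi^4K^{-1/2}.
\end{equation}

Let $\eta=Ch^\beta$ be a deterministic bound for the oscillation of $\nu$ on the block. Given $\G_t$, use (F1) to represent $(V,M-M_t)$ on the block as the sum of two independent pairs. The first pair, $(V^-,M^-)$, starts from $(V_t,0)$ and has the constant coefficient $\nu_t-\eta>0$. The second, $(\hat V,\hat M)$, starts from $(0,0)$ and has a coefficient with values in $[0,2\eta]$.

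Compute $\tilde w^-$ and $\chi^-$ from the first pair, and let $P_t$ be the mean of $\tilde w^-_{ijkl}$. It is a function of $(V_t,\nu_t)$. As in \eqref{pi}, the product $\chi^-_i\chi^-_j\chi^-_k\chi^-_l$ has mean $\preceq\pi^4$. Since $V^-\le V$ and the cutoffs are Lipschitz,
\[
|\tilde w_{ijkl}-\tilde w^-_{ijkl}|\le C\chi^-_i\chi^-_j\chi^-_k\chi^-_l
\sum_{s\in\{s_i,s_j,s_k,s_l\}}1\wedge\frac{\hat V_s+\sup_{u\le\ell}|\hat M_{s+u}-\hat M_s|}{\Delta}.
\]
By independence, \eqref{selection} follows if each summand has mean $\preceq K^{-1/2}$.

By (F2), $\E(1\wedge\hat V_s/\Delta)\le C\,\E(1-e^{-\hat V_s/\Delta})\le C\eta L$. Let $\hat I=\int_s^{s+\ell}\hat V_u\dd u$. Comparison, (F3) and (F2) give
\[
\E e^{-y^2\hat I/2}\ge\exp\{-2\eta(y\ell+\log(1+y))\},\qquad y>0.
\]
Taking $y=1/x$, we obtain $\Pp(\hat I^{1/2}>x)\le C\eta(\ell/x+\log(1+1/x))$. Now stop $\hat M$ when its bracket over the cell reaches $\Delta^2$, and apply the Davis inequality. This yields
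\[
\E\Big(1\wedge\frac{\sup_{u\le\ell}|\hat M_{s+u}-\hat M_s|}{\Delta}\Big)
\le C\,\E\Big(1\wedge\frac{\hat I^{1/2}}\Delta\Big)
\le\frac Cn+C\int_{1/n}^1\Pp(\hat I^{1/2}>x\Delta)\dd x\le\frac Cn+C\eta L^2 .
\]
Since $\eta\preceq K^{-1/2}$, the proof is complete.
\end{proof}

\subsection{Asymptotic behavior of the estimator}

The last ingredient is a lower bound on the amount of usable data.

\begin{lemma}\label{lem:mass}
Fix $I$ and $\alpha'\in(0,1)$. On the event that $I$ is $\alpha'$-good, the following hold with probability tending to one.
\begin{enumerate}[label=\arabic*)]
\item The sum of the $w_j$ over the cells in $I$ is $\succeq n^{\alpha'}$.
\item If $\alpha'=\alpha-\delta$, then for every admissible $h$ the sum of the $\sC_t$ over the blocks in $I$ is $\succeq K^{3+\alpha}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\delta<\alpha'$. Let $\Lambda$ be the local time measure of the process $V^+$ of Section 3. By (F4), $\Lambda([\tau,q'])>0$, and each subinterval of length $x$ has mass at most $Cx^{\alpha'-\delta}$, with $C$ random. Hence the zeros of $V^+$ in $I$ meet $\succeq n^{\alpha'}$ cells and $\succeq h^{-\alpha'}$ blocks. With Lemma \ref{lem:cell}, this proves 1).

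Suppose that a block meets the zero set of $V^+$, and apply the strong Markov property at the first such zero. The windows of the next block lie at distances between $h$ and $16h$ from it. A stable regenerative set charges any four given disjoint intervals with positive probability. By scaling and a finite covering of the possible offsets, there is $c_0>0$ such that, with conditional probability at least $c_0$, all four windows have mass at least $c_0h^{\alpha'}$. Call this outcome a success.

Treat even and odd blocks separately, so that each trial ends before the next one begins. The successes then dominate independent Bernoulli trials. Except on an event of probability $Ce^{-N_0/C}$, there are at least $c_0N/2$ successes among the first $N$ trials for every $N\ge N_0$. Take $N_0=L^2$ and use a union bound over $h$. It follows that $I$ contains $\succeq h^{-\alpha'}\succeq K^\alpha$ successful blocks.

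In a successful block, each window contains $\succeq(h/\ell)^{\alpha'}\succeq K$ cells with $w_j=1$. Since $s_k-s_j\ge h$, such a block has $\sC_t\succeq hK^4\succeq K^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We work on $\Omega_R$. All pathwise bounds below hold with probability tending to one.

\textbf{Step 1: the exponent.} By Lemma \ref{lem:cell} and \eqref{occ}, we have $\sum_jw_j\le\sum_j\chi_j\preceq n^\alpha$ on $\{\alpha_*<\alpha\}$. On $\{\alpha_*>\alpha'\}$, one of the countably many rational intervals is $\alpha'$-good, and so $\sum_jw_j\succeq n^{\alpha'}$. Since $\alpha$, $\alpha'$, $\delta$ and $R$ are arbitrary, $\hat\alpha_n\to\alpha_*$ in probability.

From now on, we restrict to the event $\{\alpha-\delta<\alpha_*<\alpha\}$. There the selected $h$ is admissible with probability tending to one. We prove the next bounds for all admissible $h$ simultaneously.

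\textbf{Step 2: the contrast at the true value.} By the exponential factor in \eqref{small}, all the $\chi_j$ vanish in every block with $V_t>hn^\delta$. For large $n$ this includes the blocks with $\nu_t<1-\alpha$, because $V$ is bounded below on $\{\nu\le1-\alpha\}$. Hence only active blocks contribute to $\Gamma_n$. By \eqref{small}, their expected number is
\[
\preceq1+\sum_{1\le k\le1/h}k^{\alpha-1}\preceq K^\alpha.
\]
Proposition \ref{prop:block} and Doob's inequality now give
\begin{equation}\label{doob}
\E\max_u\Big|\sum_{t\le u,\ t\text{ active}}(\tilde\sA_t-\sQ_t)\Big|
\preceq K^{3+\alpha/2}+K^{5/2+\alpha}\preceq K^{3+\alpha/2}.
\end{equation}
At the cost of a factor $n^\delta$, Markov's inequality turns these two bounds in expectation into pathwise bounds for all $O(L)$ values of $h$. Taking $q$ large, the bounds \eqref{moments} likewise hold pathwise in all active blocks.

Define $N_p$ and $S_p$ from $(w,\zeta)$. Lemma \ref{lem:cell} gives $|N_p-\tilde N_p|+|S_p-\tilde S_p|\preceq\Delta^{1/2}K\le1$. On $\Omega_R$ we also have
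\[
[\mu]_{s_k}-[\mu]_{s_j}=\gamma(\mu_t-a)(s_k-s_j)+O(h^{1+\beta}),\qquad
|\sB_t-\mu_t\sC_t|\le3h|S_1|N_2N_3N_4 .
\]
Combining these relations with \eqref{factor}, we get in every active block
\begin{equation}\label{replace}
|\sA_t-\tilde\sA_t|+|\sQ_t-\gamma(\mu_t-a)\sC_t|+|\sB_t-\mu_t\sC_t|\preceq K^{5/2}.
\end{equation}
By \eqref{doob} and \eqref{replace}, $\Gamma_n(\gamma,\gamma a)\preceq K^{3+\alpha/2}$. The same bound then holds at the minimizer.

\textbf{Step 3: conclusion.} Take $I_1,I_2$ from Lemma \ref{lem:two}, with $\alpha'=\alpha-\delta$. There are countably many possible pairs, so we may treat the pair as fixed. For $p=1,2$, let $\sB^{(p)}$ and $\sC^{(p)}$ be the sums over the blocks in $I_p$. By Step 2,
\[
|(\hat\gamma_n-\gamma)\sB^{(p)}-(\hat c_n-\gamma a)\sC^{(p)}|\le4\Gamma_n(\gamma,\gamma a)\preceq K^{3+\alpha/2}.
\]
Lemma \ref{lem:mass} gives $\sC^{(p)}\succeq K^{3+\alpha}$. By \eqref{replace}, the distance from $\sB^{(p)}/\sC^{(p)}$ to the interval $\mu(I_p)$ is $\preceq K^{-1/2}$, which tends to zero for small $\delta$. The two ratios are therefore bounded and stay apart. Solving the two linear inequalities gives
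\[
|\hat\gamma_n-\gamma|+|\hat c_n-\gamma a|\preceq K^{-\alpha/2}=n^{-r(\alpha)}\le n^{-r(\alpha_*)}.
\]
As $\gamma>0$, the same bound holds for $|\hat\vartheta_n-\vartheta|$.

Given $\varepsilon,\alpha_0>0$, choose $\delta$ small compared with both, and cover $[\alpha_0,1-\alpha_0]$ by finitely many intervals $(\alpha-\delta,\alpha)$. This proves the bound on $\Omega_R\cap\{\alpha_0\le\alpha_*\le1-\alpha_0\}$. Let $R\to\infty$ and then $\alpha_0\downarrow0$, recalling that $0<\alpha_*<1$ on $\{\Z\ne\emptyset\}$. Mutual singularity follows by passing to an almost surely convergent subsequence.
\end{proof}

\section{Optimality of the exponent}

We now let the statistician observe $O_i=(V_{t_i},X_{t_i})$ for $i=0,\dots,n$. All parameters other than $\vartheta$, including the initial values, are fixed and known. A lower bound cannot hold at each single parameter value, since a constant estimator is exact at one point. We therefore average over a segment, which may be arbitrarily short.

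\begin{theorem}\label{thm:lower}
Consider the model \eqref{model}, and let $x\mapsto\vartheta(x)$ be a nonconstant affine map from $[0,1]$ to $\Theta$. For all estimators $\hat x_n$ based on $(O_i)_{i\le n}$ and every $\varepsilon>0$,
\[
\int_0^1\Pp_{\vartheta(x)}\big(|\hat x_n-x|\le n^{-r(\alpha_*)-\varepsilon}\big)\dd x\longrightarrow0.
\]
\end{theorem}

\begin{remark}
The theorem applies to $a$ when $\gamma$ is known, and to $\gamma$ when $a$ is known, including the case $a=0$. By dominated convergence, Theorem \ref{thm:upper} also holds after integration over the segment. The two exponents therefore match on $\{\Z\ne\emptyset\}$.
\end{remark}

It is convenient to use a reference model. The process $\xi=2\sqrt Y$ has unit diffusion coefficient. Fix a large $R$ and let $E_R=\{\xi_t\in[1/R,R]\text{ for all }t\le1\}$. Let $F(z)=z^2/4$ on $[1/(2R),2R]$, extended continuously by constants. Under the reference law $\Pp^\circ_\vartheta$, the process $\xi$ is a Brownian motion, $\mu=a+\gamma F(\xi)$, $b_2=\theta$ and $\kappa_2=0$. By Girsanov's theorem, the restriction of $\Pp_\vartheta$ to $E_R$ is absolutely continuous with respect to $\Pp_\vartheta^\circ$.

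\begin{proposition}\label{prop:couple}
Let $\alpha\in(0,1]$, and let $\vartheta,\vartheta_n\in\Theta$ satisfy $\varepsilon_n:=|\vartheta_n-\vartheta|=O(n^{-r(\alpha)})$. For any events $A_n$ determined by $(O_i)_{i\le n}$,
\[
\Pp^\circ_\vartheta\big(A_n\cap E_R\cap\{\alpha_*<\alpha\}\big)\le\Pp^\circ_{\vartheta_n}(A_n)+o(1).
\]
\end{proposition}

\begin{proof}
It suffices to prove the inequality with $\{\alpha_*<\alpha'\}$ in place of $\{\alpha_*<\alpha\}$, for each $\alpha'\in(0,\alpha)$. Put $h=n^{-\alpha'/(1+\alpha')}$, so that
\[
h^{-\alpha'}=hn^{\alpha'}=n^{2r(\alpha')}.
\]
Choose $\beta\in(0,1/2)$ with $1-2\beta<2r(\alpha)-2r(\alpha')$, and fix $\eta\in(0,1)$. We steer the hidden factor of the second model so that the two drifts are closest when $V$ is small.

\textbf{Step 1: the control.} Write $\vartheta_n=(a',\gamma')$. For $z\in[1/R,R]$ and large $n$, define $G_n(z)\in[1/(2R),2R]$ by
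\[
a'+\gamma'F(G_n(z))=a+\gamma F(z).
\]
Let $g_n(z)=z-G_n(z)$, extended continuously by constants. Its supremum norm and its Lipschitz constant are $O(\varepsilon_n)$. For $t\in[t_i,t_{i+1})$ put $\omega_t=V_{t_i}+h$ and $\lambda_t=2L^2/\omega_t$, and solve
\[
\dot U_t=\lambda_tD_t,\qquad D_t=g_n(\xi_t)-U_t,\qquad U_0=0.
\]
Let $\bar U$ be the process $U$ stopped when $\int_0^t\dot U_s^2\dd s$ reaches $\eta$. Set $\xi'=\xi-\bar U$ and $\mu'=a'+\gamma'F(\xi')$. On $E_R$, if no stopping occurs, then $\xi'=G_n(\xi)+D$, and so $|\mu'-\mu|\le C|D|$.

\textbf{Step 2: the tracking error.} Apply (F2) with $x=t_i-t_j$. If $V_{t_j}\ge L^2x$, then $V_{t_i}\le V_{t_j}/6$ has conditional probability at most $e^{-L^2/6}$. By equivalence of the laws for different $b_2$, with $\Pp_\vartheta^\circ$-probability tending to one,
\[
V_{t_j}\le6V_{t_i}+L^2(t_i-t_j)\qquad\text{for all }j\le i.
\]
Since $\Delta\le h$, this implies $\omega_s\le2L^2(\omega_t+t-s)$ for $s\le t$. Consequently,
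\[
k_t(s):=\exp\Big(-\int_s^t\lambda_u\dd u\Big)\le\frac{\omega_t}{\omega_t+t-s},\qquad
k_t(0)\le1\wedge\frac{2L^2\omega_t}{V_0}.
\]
Variation of constants gives
\[
D_t=k_t(0)g_n(\xi_t)+\int_0^t\big(g_n(\xi_t)-g_n(\xi_s)\big)\,k_t'(s)\dd s .
\]
The measure $k'_t(s)\dd s$ gives mass at most $\omega_t/(\omega_t+y)$ to $\{t-s>y\}$. Hence it integrates $(t-s)^\beta$ to at most $C\omega_t^\beta$. As $\xi$ is $\beta$-H\"older, with probability tending to one we have, for all $t\le1$,
\begin{equation}\label{track}
D_t^2\le L^5\varepsilon_n^2\,\omega_t^{2\beta}\le L^5\varepsilon_n^2\,n^{1-2\beta}\,\omega_t.
\end{equation}
The estimate \eqref{occ} holds under $\Pp^\circ_\vartheta$, with the same proof. On $\{\alpha_*<\alpha'\}$, it gives
\[
\int_0^1\dot U_t^2\dd t\le4L^9\varepsilon_n^2n^{1-2\beta}\sum_i\frac\Delta{V_{t_i}+h}
=O_{\Pp}\big(L^9\varepsilon_n^2\,n^{1-2\beta+2r(\alpha')}\big)=o_{\Pp}(1).
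\]
So, on this event, the probability that the control is stopped tends to zero.

\textbf{Step 3: the cost of the observations.} Let $H_i$ be the Hellinger distance between two transition laws from $O_i$ to $O_{i+1}$: the law with drift path $\mu$ and the law with drift path $\mu'$. On $[t_i,t_{i+1}]$, both paths are functions of $\xi$ and $O_0,\dots,O_i$.

Recall that $b_2=\theta$ and $\kappa_2=0$. In the clock $\int_0^te^{\theta s}\dd s$, the pair $(e^{\theta t}V_t,e^{\theta t}X_t)$ solves \eqref{besq}, with the additional drift $m-\kappa_1\mu$ in the second coordinate. Each step has length comparable to $\Delta$ in this clock. We rescale it to unit length and apply Lemma \ref{lem:hell}, using the first bound when $V_{t_i}\le L^2\Delta$ and the second otherwise. This gives
\[
H_i^2\le CL^2\frac{\Delta}{V_{t_i}+\Delta}\sup_{[t_i,t_{i+1}]}|\mu-\mu'|^2+Ce^{-L^2/C}.
\]
By \eqref{track} and \eqref{occ}, on $E_R\cap\{\alpha_*<\alpha'\}$ we have, with probability tending to one,
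\begin{equation}\label{cost}
\sum_iH_i^2\le CL^7\varepsilon_n^2n^{1-2\beta}\Big(1+h\sum_i\frac\Delta{V_{t_i}+\Delta}\Big)+o(1)=o_{\Pp}(1).
\end{equation}

\textbf{Step 4: comparison of the laws.} Let $\tilde\Q$ be the law of $(\xi,(O_i))$ under which $\xi$ is a Brownian motion and the observations are drawn successively using $\mu'$. Let $\bar\Q$ use $\mu'$ at step $i$ if $\sum_{j\le i}H_j^2\le\eta$, and $\mu$ otherwise. Backward induction, using $(1-x)(1-y)\ge1-x-y$, shows that the Hellinger affinity between $\bar\Q$ and $\Pp^\circ_\vartheta$ is at least $1-\eta$. Also, $\bar\Q$ and $\tilde\Q$ agree on $\{\sum_iH_i^2\le\eta\}$. Therefore
\[
\Pp_\vartheta^\circ\Big(A_n\cap\Big\{\sum_iH_i^2\le\eta\Big\}\Big)\le\tilde\Q(A_n)+\sqrt{2\eta}.
\]

Under $\tilde\Q$, the process $\xi$ is a Brownian motion for the filtration generated by $\xi$ and the past observations. Define $\Q$ by the density
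\[
\exp\Big(\int_0^1\dot{\bar U}_t\dd\xi_t-\frac12\int_0^1\dot{\bar U}_t^2\dd t\Big)
\]
with respect to $\tilde\Q$. Under $\Q$, the process $\xi'$ is a Brownian motion. The density process at time $t_{i+1}$ does not involve $O_{i+1}$, so the transition laws of the observations are unchanged. Hence $\Q(A_n)=\Pp^\circ_{\vartheta_n}(A_n)$. The relative entropy is at most $\eta/2$, so Pinsker's inequality gives $\tilde\Q(A_n)\le\Q(A_n)+\sqrt\eta$. We conclude by using \eqref{cost} and letting $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Cover $[0,1)$ by finitely many intervals $[\alpha^-,\alpha)$ with $\alpha\le1$ and $r(\alpha)-r(\alpha^-)<\varepsilon/2$. Fix one of them, and put
\[
A_{n,x}=\{|\hat x_n-x|\le n^{-r(\alpha)-\varepsilon/2}\}.
\]
It suffices to show that $\int_0^1\Pp_{\vartheta(x)}(A_{n,x},\,\alpha_*<\alpha)\dd x\to0$.

Divide $[0,1]$ into $\lceil n^{r(\alpha)}\rceil$ equal intervals, and let $x_n$ be the left endpoint of the one that contains $x$. Fubini's theorem on each interval gives
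\[
\int_0^1\Pp^\circ_{\vartheta(x_n)}(A_{n,x})\dd x\le2\lceil n^{r(\alpha)}\rceil\,n^{-r(\alpha)-\varepsilon/2}\longrightarrow0.
\]
By Proposition \ref{prop:couple} and dominated convergence,
\[
\int_0^1\Pp^\circ_{\vartheta(x)}\big(A_{n,x}\cap E_R\cap\{\alpha_*<\alpha\}\big)\dd x\longrightarrow0.
\]
On $E_R$, the measure $\mathrm{d}x\,\mathrm{d}\Pp_{\vartheta(x)}$ is absolutely continuous with respect to $\mathrm{d}x\,\mathrm{d}\Pp^\circ_{\vartheta(x)}$, and neither measure depends on $n$. So the same limit holds in the original model. Finally, $\Pp_{\vartheta}(E_R)$ does not depend on $\vartheta$, and tends to one as $R\to\infty$ because $a_1\ge1/2$.
\end{proof}

\section{Conclusion}

In the model \eqref{model}, prices on a bounded interval identify the loadings of the hidden drift factor exactly when the variance reaches zero. With $n$ equally spaced prices, the best attainable exponent, in the sense of Theorems \ref{thm:upper} and \ref{thm:lower}, is $\alpha_*^2/(2+2\alpha_*)$. It is determined by the smallest Feller ratio on the zero set, and sampling the variance does not improve it. Neither theorem needs ergodicity.

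The results are asymptotic, and we have not studied the estimator in finite samples. The factor $n^{o(1)}$ and the limit law under a random normalization remain to be found. Our proofs also leave open the cases where the hidden factor is correlated with the variance or can itself reach zero.

\appendix
\section{Appendix: a Hellinger estimate at the boundary}

Laws of paths of \eqref{besq} with different coefficients $\nu$ need not be equivalent once zero is reached. The next lemma shows that their transition laws are nevertheless Lipschitz in Hellinger distance, uniformly in the starting point.

\begin{lemma}\label{lem:hell}
Fix $c\in(0,1/4]$ and $|\rho|<1$. For $v\ge0$, $y\in\R$ and continuous $\nu:[0,1]\to[2c,1/c]$, let $\mathsf K(v,\nu,y)$ be the law of $(V_1,y+M_1)$, where $(V,M)$ solves \eqref{besq} from $(v,0)$. Put $\epsilon=\|\nu-\nu'\|_\infty+|y-y'|$. There is a constant $C$, depending only on $c$ and $\rho$, such that
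\[
H^2\big(\mathsf K(v,\nu,y),\mathsf K(v,\nu',y')\big)\le C\min\Big(\epsilon^2,\ \frac{\epsilon^2}v+e^{-v/C}\Big).
\]
\end{lemma}

\begin{proof}
For the second bound we may assume that $v$ is large. Regard $y$ as a constant drift. Consider the process that uses $(\nu',y')$ until $V$ leaves $(v/2,2v)$, and $(\nu,y)$ afterwards. By Girsanov's theorem, its relative entropy with respect to the unprimed process is at most $C\epsilon^2/v$. It coincides with the primed process unless the exit occurs, which has probability at most $2e^{-v/C}$. The second bound follows.

For the first bound, let $I=\int_0^1V_s\dd s$. Then
\[
y+M_1=y+\rho\Big(\frac{V_1-v}2-\int_0^1\nu_s\dd s\Big)+\bar\rho\sqrt I\,N,
\]
where $N$ is standard normal and independent of $V$. By (F1) and (F3),
\[
\E(1/I)\le\int_0^\infty k(\cosh k)^{-c}\dd k<\infty;
\]
compare the lemma in the appendix of \cite{BDF}. Changing the deterministic shift therefore costs at most $C\epsilon^2$ in $H^2$. It remains to compare the laws of $(V_1,I)$. By passing through $\nu\vee\nu'$, we may assume that $\nu'\ge\nu$. We may also assume that $0<\epsilon\le c/2$.

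\textbf{Step 1: translations.} Let $\Pi$ be the law of $(V_1,I)$ for $v=0$ and $\nu\equiv p:=c/4$, and let $\|\cdot\|$ denote the total variation norm. Under $\Pi$, the variable $V_1$ is gamma distributed with shape $p<1$. By the Pitman--Yor formula \cite{PY},
\[
\E(e^{-k^2I/2}\mid V_1=x)=\Big(\frac k{\sinh k}\Big)^p\exp\Big(\frac x2(1-k\coth k)\Big).
\]
Thus, given $V_1=x$, the variable $I$ has the law of $I_0+S_x$. Here $S$ is a subordinator with $\E S_x=x/3$, and $I_0$ is independent of $S$, with characteristic function $\prod_{j\ge1}(1-2iu/(\pi^2j^2))^{-p}$. This function and its derivatives decay faster than any power, so $I_0$ has a density with an integrable derivative. The gamma density is decreasing, so its shift by $x_1$ is at $L^1$ distance at most $Cx_1^p$. Therefore
\begin{equation}\label{shift}
\|\delta_{(x_1,x_2)}*\Pi-\Pi\|\le C(x_1^p+x_1+x_2),\qquad x_1,x_2\ge0.
\end{equation}

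\textbf{Step 2: smoothness in total variation.} Put $f=c(\nu'-\nu)/\epsilon$, which takes values in $[0,c]$. For $z\ge-1$, let $Q_z$ be the law of $(V_1,I)$ with initial value $v$ and coefficient $\nu+zf\ge c$. For $u\in(0,1]$, let $T_u$ be the law with initial value $0$ and coefficient $uf$.

Under $T_u$, the variable $V_1$ is dominated by a gamma variable with shape $cu$ and scale $2$. Hence $\E(V_1^p+V_1+I)\le Cu$, and \eqref{shift} gives
\[
\|(T_u-\delta_0)*\Pi\|\le Cu.
\]
By additivity, $Q_{z+u}=Q_z*T_u$, and $\Pi^{*4}$ is a convolution factor of $Q_z$. For $k\le4$, the $k$th difference of $z\mapsto Q_z$ with step $u$ is $(T_u-\delta_0)^{*k}*Q_z$, which thus has norm at most $(Cu)^k$. It follows that, for every finite measurable partition $(A_j)$, the functions $q_j(z)=Q_z(A_j)$ are of class $C^3$, with $\sum_j|q_j^{(k)}(z)|\le C$ for $k\le3$. Integrating in $z$, we obtain
\[
\sum_jm_j\le C,\qquad\text{where }m_j=\sup_{[-1,1]}\big(q_j+|q_j''|\big).
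\]
The constant depends neither on $v$ nor on the partition.

\textbf{Step 3: square roots.} We use Glaeser's argument \cite{Glaeser}. For $|z|,|x|\le1/2$,
\[
0\le q_j(z+x)\le q_j(z)+xq_j'(z)+m_jx^2/2.
\]
If $q_j(z)>0$, the choice $x=\pm\frac12\sqrt{q_j(z)/m_j}$ gives $|q_j'(z)|\le\frac94\sqrt{m_jq_j(z)}$. So $\sqrt{q_j}$ is Lipschitz on $[-1/2,1/2]$ with constant $C\sqrt{m_j}$. Consequently,
\[
\sum_j\Big(\sqrt{q_j(\epsilon/c)}-\sqrt{q_j(0)}\Big)^2\le C\epsilon^2.
\]
The supremum of the left side over finite partitions is $2H^2(Q_{\epsilon/c},Q_0)$. Since $Q_{\epsilon/c}$ is the law with coefficient $\nu'$, the proof is complete.
\end{proof}

\end{document}
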